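\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\per}{\operatorname{periph}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Committee Monotonicity and Proportional Representation\\ for Almost Solid Coalitions under Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study committee voting rules for ranked ballots that may contain ties. \citet{ALPPR25} showed that committee monotonicity is compatible with inclusion proportionality for solid coalitions (IPSC) in this setting. IPSC protects a group only if its members agree on a set of top candidates. The recent axiom Strong-PSC also protects groups whose agreement is disturbed by a few outside candidates, but its known committee monotone rules are designed for strict preferences. We prove that, for arbitrary weak preferences and the Droop quota, a single committee monotone rule satisfies both IPSC and Strong-PSC. It also satisfies a third guarantee, not implied by these two, for groups that nearly agree on a single candidate. In this guarantee, each outside candidate that some member strictly prefers costs the group one seat, and tied candidates cost nothing. We show that the cost of one seat is optimal among committee monotone rules that satisfy PSC. Our rule can be implemented in polynomial time for strict or truncated strict ballots, and for profiles with logarithmically many distinct ballots. We do not obtain polynomial time for all weak profiles.
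\end{abstract}

\section{Introduction}

A proportional election should give each group of like-minded voters a number of representatives that reflects its size. For ranked ballots, the classical form of this requirement is \emph{proportionality for solid coalitions (PSC)} \citep{Dummett84}. A second requirement arises when the number of seats is not known in advance, as with a shortlist that may be extended or a list of recommendations that is read from the top. Adding a seat should then never unseat a winner. This property is called \emph{committee monotonicity}.

\citet{ALPPR25} proved that these two requirements are compatible. Their main theorem states that the Solid Coalition Refinement (SCR) rule is committee monotone and satisfies \emph{inclusion PSC (IPSC)}, the extension of PSC to ballots with ties due to \citet{AL21}. This theorem has since been improved in two directions.
\begin{itemize}
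\item \emph{Computation.} The PACT rule of \citet{KKPS26} is committee monotone, satisfies IPSC, and runs in polynomial time for all weak preferences.
\item \emph{Imperfect agreement.} PSC does not protect a group as a whole once some of its members rank an outside candidate among the group's favorites. \citet{AGL26} and \citet{MK26} introduced an axiom, called \emph{Strong-PSC} or \emph{robust PSC}, under which each such outsider costs the group at most one seat. They showed that it is compatible with committee monotonicity for strict preferences.
\end{itemize}

These results rely on opposite methods. SCR and PACT fill the committee starting from the first seat. They handle ties, but they fail Strong-PSC already for three candidates. The committee monotone rules for Strong-PSC start from all candidates and delete one at a time. With ties, deletion can reach a committee that satisfies IPSC but has no subcommittee of some smaller size that does. This raises the question of whether a committee monotone rule can accommodate ties and imperfect agreement at the same time.

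\paragraph{Contributions.}
We answer this question positively. We design the \emph{Antichain Elimination rule} and prove that, for all weak preferences, it is committee monotone and satisfies IPSC and Strong-PSC with the Droop quota (Theorem~\ref{thm:main}). This strengthens the main theorem of \citet{ALPPR25} on its full domain. It also extends the existence results of \citet{AGL26} and \citet{MK26} to weak preferences without giving up IPSC. To our knowledge, no rule with these three properties was known.

Strong-PSC charges a group for an outsider even if the outsider is only tied with the group's candidates. Our rule therefore satisfies a further axiom, which we call \emph{tolerant PJR+}. It concerns a single unelected candidate and charges only for strictly preferred outsiders. It does not follow from IPSC and Strong-PSC (Example~\ref{ex:tolerant}). The charge of one seat per outsider cannot be lowered for any committee monotone rule that satisfies PSC (Theorem~\ref{thm:tight}).

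The rule first passes through the committee sizes in increasing order. In this phase it reserves seats for \emph{sets} of candidates and leaves open which members will take them. It then passes through the sizes in decreasing order and deletes candidates. The reservations secure IPSC and tolerant PJR+. The main step of the proof shows that they always leave room for a deletion that secures Strong-PSC.

Our gain is axiomatic, and it concerns general weak profiles. These include graded ballots and electorates that mix rankings with approval ballots. If all ballots are strict, or all are approval ballots, our axioms reduce to known ones. The rule can be implemented in polynomial time for strict and truncated strict ballots and for profiles with few distinct ballots (Proposition~\ref{prop:time}). Unlike PACT, it is not known to run in polynomial time in general.

\section{Related Work}

\paragraph{Proportional Representation.}
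PSC was extended to weak preferences by \citet{AL20,AL21}. On approval ballots, IPSC becomes the Droop version of the axiom PJR+ of \citet{BP23}. \citet{AGL26} and \citet{MK26} obtain Strong-PSC as the mirror image of a multiwinner version of the proportional veto core \citep{Moulin81}. Both papers work with strict preferences and show that the Single Transferable Vote satisfies this axiom. For a fixed committee size, both also combine it with the axiom Rank-PJR+ of \citet{BP23}. This route is closed to us, because Rank-PJR+ is incompatible with committee monotonicity \citep{ALPPR25}.

\paragraph{Committee Monotonicity.}
Besides SCR, \citet{ALPPR25} introduced reverse sequential rules, which delete one candidate at a time, and observed that their analysis does not carry over to IPSC. The committee monotone rules of \citet{AGL26} and \citet{MK26} for Strong-PSC are of this type. \citet{KPS26} and \citet{KKPS26} extend the forward approach to general feasibility constraints, which we do not consider.

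We borrow several ideas from these papers. Our test for reserving a seat adapts the underrepresentation value of SCR. Our deletion step extends the eating process of Phragm\'en's ordered method \citep{Janson16}, whose reverse sequential version was proposed by \citet{ALPPR25}. The step from single deletions to Strong-PSC (Lemma~\ref{lem:strong}) adapts the analyses of \citet{AGL26} and \citet{MK26}. Uncrossing antichains and tight sets is a standard technique in combinatorial optimization \citep[see][]{Schrijver03}. The new ingredients are the system of reservations and the proof that it is compatible with the eating process (Lemma~\ref{lem:delete}).

\section{Preliminaries}

There is a set $N$ of $n$ voters and a set $C$ of $m$ candidates. The ballot of voter $i$ is a complete and transitive relation $\succsim_i$ on $C$, with strict part $\succ_i$. A ballot is \emph{strict} if it has no ties, and it is an \emph{approval ballot} if it has at most two indifference classes. A \emph{committee voting rule} $f$ assigns to each profile $R=(\succsim_i)_{i\in N}$ and each $k\in\{1,\dots,m\}$ a set $f(R,k)$ of $k$ candidates. We write
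\[
q_k=\frac{n}{k+1}
\]
for the Droop quota. Groups of voters are always nonempty.

\subsection{Committee Monotonicity}

\begin{definition}[Committee monotonicity]
A rule $f$ is \emph{committee monotone} if its committees form a chain $f(R,1)\subseteq f(R,2)\subseteq\dots\subseteq f(R,m)$ for every profile $R$.
\end{definition}

Such a rule determines a ranking of the candidates whose prefixes are the winning committees.

\subsection{Proportionality for Solid and Almost Solid Coalitions}

For a group $T\subseteq N$ and a nonempty set $S\subseteq C$, the \emph{periphery} and the set of \emph{defects} are
\begin{align*}
\per_T(S)&=\{c\in C: c\succsim_i s\text{ for some }i\in T\text{ and }s\in S\},\\
\dfc_T(S)&=\{c\in C\setminus S: c\succ_i s\text{ for some }i\in T\text{ and }s\in S\}.
\end{align*}
The group $T$ \emph{supports} $S$ if $\dfc_T(S)=\emptyset$. Such a group is also called a generalized solid coalition. In the following definitions, $W$ is a committee of size $k$ and $\ell$ ranges over the positive integers. A rule satisfies an axiom if all its committees do.

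\begin{definition}[IPSC \citep{AL21}]
The committee $W$ satisfies \emph{IPSC} if, whenever $T$ supports $S$ and $|T|>\ell q_k$, we have $S\subseteq W$ or $|W\cap\per_T(S)|\ge\ell$.
\end{definition}

For strict preferences, the periphery of a supported set is the set itself, and IPSC is PSC.

\begin{definition}[Strong-PSC \citep{AGL26,MK26}]
The committee $W$ satisfies \emph{Strong-PSC} if, for all $T$ and $S$ with $|T|>(\ell+|\per_T(S)\setminus S|)\,q_k$, we have $S\subseteq W$ or $|W\cap S|\ge\ell$.
\end{definition}

\citet{AGL26} state this axiom using a set $Y$ that all members of $T$ rank strictly below $S$. The largest such set is $C\setminus\per_T(S)$, so our formulation is their definition applied literally to weak preferences.

\begin{definition}[Tolerant PJR+]
The committee $W$ satisfies \emph{tolerant PJR+} if, for all $T$ and $c\in C$ with $|T|>(\ell+|\dfc_T(\{c\})|)\,q_k$, we have $c\in W$ or $|W\cap\per_T(\{c\})|\ge\ell$.
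\end{definition}

By choosing the smallest $\ell$ for which the conclusion fails, we can write the axioms as inequalities. Call $(T,S)$ a \emph{request} if $T$ supports $S$ or $|S|=1$. Then IPSC and tolerant PJR+ together say that
\begin{equation}\label{eq:request}
|T|\le q_k\bigl(|W\cap\per_T(S)|+|\dfc_T(S)|+1\bigr)
\quad\text{for all requests $(T,S)$ with $S\not\subseteq W$,}
\end{equation}
and Strong-PSC says that
\begin{equation}\label{eq:strong}
|T|\le q_k\bigl(|W\cap S|+|\per_T(S)\setminus S|+1\bigr)
\quad\text{for all $T$ and all $S\not\subseteq W$.}
\end{equation}
Both inequalities hold trivially if $\per_T(S)=C$, since the right-hand sides are then at least $n$.

For strict preferences, \eqref{eq:strong} implies \eqref{eq:request}, because $\per_T(S)\setminus S=\dfc_T(S)$. For approval ballots, IPSC implies the other two axioms, because $T$ supports $S$ whenever $\per_T(S)\ne C$. On general weak profiles, tolerant PJR+ is an additional requirement.

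\begin{example}[Tolerant PJR+]\label{ex:tolerant}
Let $n=5$, $k=4$, and $C=\{a,b,c,y_1,y_2,u_1,\dots,u_5\}$, so that $q_k=1$. The ballots are as follows, with all unlisted candidates tied last:
\[
i\in\{1,2\}:\ \{b,c,u_i\},\qquad\qquad i\in\{3,4,5\}:\ a\succ\{b,c,u_i\}.
\]
Consider $W=\{a,b,y_1,y_2\}$. For the group $N$ and the candidate $c$, the only defect is $a$. Tolerant PJR+ thus asks for three winners in the periphery, but $W$ has only two.

However, $W$ satisfies the other two axioms. Let $S\not\subseteq W$ and $\per_T(S)\neq C$. Then, for each $i\in T$, the worst members of $S$ lie in the class $\{b,c,u_i\}$. If $T$ supports $S$, then $T\subseteq\{1,2\}$ or $T\subseteq\{3,4,5\}$. The periphery contains one or two winners, respectively, so IPSC holds. For Strong-PSC, the case $|T|=1$ is trivial. If $|T|\ge2$, then $S$ contains no $u_j$, so $|\per_T(S)\setminus S|\ge|T|$ and \eqref{eq:strong} holds.
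\end{example}

\section{Strong-PSC, IPSC, and Committee Monotonicity}\label{sec:obstacles}

We first explain why neither of the existing methods suffices. \citet{AGL26} showed that SCR fails Strong-PSC. The next example shows that this can be decided by the very first seat.

\begin{example}[Adding candidates]\label{ex:forward}
Consider the following profile with 13 voters:
\[
6:\ a\succ b\succ c,\qquad 3:\ b\succ c\succ a,\qquad 4:\ c\succ b\succ a.
\]
The proper subset with the most supporters is $\{b,c\}$, and within it $\{c\}$ has more supporters than $\{b\}$. Both SCR and PACT refine $C$ to $\{b,c\}$ and then to $\{c\}$, so they elect $c$ first. For $k=2$, the quota is $13/3$ and the first six voters force $a$. The first nine voters exceed two quotas and rank only $a$ above $b$, so Strong-PSC also forces $b$. Hence no committee monotone rule that starts with $c$ satisfies Strong-PSC.
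\end{example}

Deleting candidates runs into the opposite problem.

\begin{example}[Deleting candidates]\label{ex:backward}
Let $n=4$ and $C=\{z,c_1,\dots,c_4\}$, and let voter $i$ approve $\{z,c_i\}$. The committee $\{c_1,\dots,c_4\}$ satisfies IPSC, and hence all three axioms: a group $T$ can claim at most $|T|$ seats, and its periphery for a set containing $z$ includes $c_i$ for all $i\in T$. Yet no subset of size two satisfies IPSC, because it leaves two supporters of $\{z\}$ unrepresented and $2>4/3$. Breaking ties in advance does not avoid this. If each voter $i$ breaks her tie in favor of $c_i$, then PSC forces exactly this committee for $k=4$.
\end{example}

\section{The Antichain Elimination Rule}

The two examples suggest that a rule must prepare for small committees before it deletes anyone, but that it should not name their members too early. We thus record only how many seats are reserved for each set of candidates.

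\subsection{Reserving Seats}

A \emph{demand function} $d$ assigns a nonnegative integer to each nonempty subset of $C$. An \emph{antichain} is a family $\A$ of such subsets, none of which contains another. We write $d(\A)=\sum_{S\in\A}d(S)$. A seat may count towards the demands of nested sets, but incomparable sets should receive separate seats. We therefore define the \emph{guarantee} of $X\subseteq C$ as
\[
g_d(X)=\max\{d(\A):\A\text{ is an antichain of subsets of }X\}.
\]
A set $W\subseteq C$ \emph{covers} $d$ if $|W\cap X|\ge g_d(X)$ for all $X\subseteq C$. We call $d$ \emph{feasible} if $C$ covers it. Finally, $d+\one_S$ denotes the demand function in which $d(S)$ is raised by one.

The first phase of the rule starts with $d=0$ and has rounds $k=1,\dots,m-1$. In round $k$, it repeatedly looks for a request $(T,S)$ such that $d+\one_S$ is feasible and
\begin{equation}\label{eq:raise}
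|T|>q_k\bigl(g_d(\per_T(S))+|\dfc_T(S)|+1\bigr),
\end{equation}
and then raises $d(S)$ by one. The round ends when there is no such request. It must end, since feasibility implies $d(S)\le|S|$. Let $d_k$ be the demand function at the end of round $k$. All $d_k$ are feasible, and $d_1\le d_2\le\dots\le d_{m-1}$.

If $d_k(S)>0$, consider the last raise of $S$ in rounds $1,\dots,k$. We call the group used in that raise the \emph{sponsor} of $S$ for size $k$. The position of that raise in the sequence of all raises is the \emph{date} of $S$ for size $k$.

\subsection{Eliminating Candidates}

The second phase starts with $W_m=C$ and constructs $W_{m-1},\dots,W_1$. Suppose that $W=W_{k+1}$ covers $d_k$. Call $X\subseteq C$ \emph{tight} if $|W\cap X|=g_{d_k}(X)$, and let $Z$ be the union of all tight sets. The members of $W\cap Z$ are needed to cover $d_k$. The members of $F=W\setminus Z$ are \emph{free}.

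\begin{lemma}\label{lem:tight}
For every demand function $d$ and all $X,Y\subseteq C$,
\[
g_d(X)+g_d(Y)\le g_d(X\cup Y)+g_d(X\cap Y).
\]
Consequently, if $W$ covers $d_k$, then $Z$ is tight.
\end{lemma}
\begin{proof}
Let $\A$ and $\B$ be antichains attaining $g_d(X)$ and $g_d(Y)$. Let $\A^+$ consist of the inclusion-maximal members of $\A\cup\B$. Let $\A^-$ consist of the non-maximal members and the members of $\A\cap\B$. Each member of $\A\cap\B$ is maximal, so $d(\A^+)+d(\A^-)=d(\A)+d(\B)$.

The family $\A^+$ is an antichain of subsets of $X\cup Y$. Each member of $\A^-$ belongs to one of $\A,\B$ and is contained in a member of the other, so it is a subset of $X\cap Y$. Suppose that $S\subsetneq S'$ both belong to $\A^-$. If $S'\in\A\cap\B$, then $S$ and $S'$ lie in the same antichain, which is impossible. Otherwise, $S'$ is not maximal, and the union of two antichains contains a chain of three sets, which is also impossible. Hence $\A^-$ is an antichain, and the inequality follows.

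If $W$ covers $d_k$, the function $X\mapsto|W\cap X|-g_{d_k}(X)$ is therefore nonnegative and submodular. Its zeros include $\emptyset$ and are closed under union.
\end{proof}

By the lemma, we can choose an antichain $\A$ of subsets of $Z$, all with positive demand, such that $d_k(\A)=|W\cap Z|$. We use it to define an \emph{eating process} with two kinds of items.
\begin{itemize}
\item Each $S\in\A$ is a \emph{bundle}. It has volume $q_kd_k(S)$ and is available only to the voters in its sponsor for size $k$.
\item Each $w\in F$ gives a \emph{free item} $\{w\}$. It has volume $q_k$ and is available to all voters.
\end{itemize}
The total volume is $q_k|W|=n$.

The \emph{level} of an item for voter $i$ is the indifference class of $\succsim_i$ that contains its worst member. Voter $i$ orders her available items from the best level to the worst. Within a level, she puts the bundles first, ordered from the earliest date to the latest. The free items of that level follow in a fixed order. From time $0$ to time $1$, every voter eats at unit speed from the first item in her order that is not yet exhausted, if there is one. The rule deletes a free candidate whose item is not exhausted before time $1$.

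Algorithm~\ref{alg:rule} summarizes the rule. All choices that it leaves open can be made in any fixed way that does not depend on the requested committee size.

\begin{algorithm}[t]
\caption{The Antichain Elimination rule}\label{alg:rule}
\DontPrintSemicolon
\KwIn{A profile of weak preferences}
\KwOut{Committees $W_1,\dots,W_m$}
$d\gets0$\;
\For{$k=1,\dots,m-1$}{
  \While{some request $(T,S)$ satisfies \eqref{eq:raise} and $d+\one_S$ is feasible}{
    $d\gets d+\one_S$, and update the sponsor and date of $S$\;
  }
  store $d_k\gets d$ together with the current sponsors and dates\;
}
$W_m\gets C$\;
\For{$k=m-1,\dots,1$}{
  $Z\gets$ the union of all $X$ with $|W_{k+1}\cap X|=g_{d_k}(X)$\;
  $\A\gets$ an antichain of subsets of $Z$ with positive demands and $d_k(\A)=g_{d_k}(Z)$\;
  run the eating process for $\A$ and $F=W_{k+1}\setminus Z$\;
  $w\gets$ a member of $F$ whose item is not exhausted before time $1$\;
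  $W_k\gets W_{k+1}\setminus\{w\}$\;
}
\end{algorithm}

\begin{example}
We run the rule on the profile of Example~\ref{ex:forward}. In round~1, we raise $\{b,c\}$ with its seven supporters as the sponsor. In round~2, we raise $\{a\}$ with its six supporters. In each round, no further raise is then possible.

For $k=2$, we have $Z=\{a\}$ and $F=\{b,c\}$, and all three items have volume $13/3$. The bundle $\{a\}$ is exhausted at time $13/18$. Its sponsors then move on to $b$, which is exhausted at time $26/27$. Thus $c$ is deleted. For $k=1$, we have $Z=\{b,c\}$, so $a$ is the only free candidate and is deleted. The outcome is $W_1=\{b\}$ and $W_2=\{a,b\}$. The first seat was reserved for $\{b,c\}$ from the start, but its occupant was chosen only in the second phase.
\end{example}

\subsection{Analysis}

We first show that covering the demands suffices for IPSC and tolerant PJR+.

\begin{lemma}\label{lem:cover}
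Every committee $W$ of size $k<m$ that covers $d_k$ satisfies \eqref{eq:request}.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:request} fails for a request $(T,S)$ with $S\not\subseteq W$. Since $g_{d_k}(\per_T(S))\le|W\cap\per_T(S)|$, the request satisfies \eqref{eq:raise} for $d=d_k$. As round $k$ ended, $d_k+\one_S$ is infeasible. Thus there is a set $X$ with $g_{d_k+\one_S}(X)\ge|X|+1$.

Since $d_k$ is feasible, an antichain attaining this value must contain $S$. It follows that $S\subseteq X$ and $g_{d_k}(X)\ge|X|$. Because $W$ covers $d_k$, we get $S\subseteq X\subseteq W$, a contradiction.
\end{proof}

The next lemma is the central step. It shows that the rule is well-defined, and that no group has a strong claim to the deleted candidate.

\begin{lemma}\label{lem:delete}
Let $1\le k<m$, and let $W$ be a set of $k+1$ candidates that covers $d_k$. Then some free item $\{w\}$ is not exhausted before time $1$. For every such $w$, the set $W\setminus\{w\}$ covers $d_k$, and
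\begin{equation}\label{eq:delete}
|T|\le q_k\,|W\cap\per_T(\{w\})|\qquad\text{for every group }T.
\end{equation}
\end{lemma}
\begin{proof}
We begin with a bound on volumes. For $X\subseteq C$, the bundles contained in $X$ form an antichain of subsets of $X\cap Z$. Their total demand is therefore at most $|W\cap X\cap Z|$. There are $|(W\cap X)\setminus Z|$ free items contained in $X$. Hence
\begin{equation}\label{eq:volume}
\text{the items contained in $X$ have total volume at most $q_k|W\cap X|$.}
\end{equation}

\emph{Step 1: every bundle is exhausted before time $1$.}
Fix $S\in\A$ and let $T$ be its sponsor. Write $P=\per_T(S)$ and $D=\dfc_T(S)$. Let $e$ be the demand function just before the last raise of $S$ in rounds $1,\dots,k$. This raise took place in some round $j\le k$. Since $q_j\ge q_k$, condition \eqref{eq:raise} gives
\begin{equation}\label{eq:sponsor}
|T|>q_k\bigl(g_e(P)+1+|D|\bigr).
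\end{equation}
Consider an item $I$ that precedes $S$ in the order of some voter $i\in T$. There are two cases.

First, suppose that $I$ has a better level than $S$ for voter $i$. Then she strictly prefers every member of $I$ to the worst member of $S$. If $T$ supports $S$, this implies $I\subseteq S$. That is impossible, because $\A$ is an antichain and free candidates lie outside $Z$. Since $(T,S)$ is a request, we thus have $|S|=1$, and so $I\subseteq D$. By \eqref{eq:volume}, the items of this first kind, taken over all voters in $T$, have total volume at most $q_k|D|$.

Second, suppose that $I$ has the same level as $S$ for voter $i$. Then $I\subseteq P$, and $I$ is a bundle with an earlier date than $S$. In particular, $d_k(I)=e(I)$. Let $\B$ consist of $S$ and all items of this second kind. It is a subfamily of $\A$, so it is an antichain of subsets of $P$. Since $d_k(S)=e(S)+1$, we obtain
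\[
d_k(\B)=e(\B)+1\le g_e(P)+1.
\]

Now assume that $S$ is not exhausted before time $1$. Then the voters in $T$ eat throughout $[0,1)$, and they eat only $S$ and items of the two kinds above. They consume a volume of $|T|$, whereas these items have total volume at most $q_k(g_e(P)+1+|D|)$. This contradicts \eqref{eq:sponsor}.

\emph{Step 2: a free item lasts until time $1$.}
The total volume is $n$, and at most $n\tau$ has been eaten by time $\tau$. As there are finitely many items, one of them is not exhausted before time $1$. By Step~1, it is a free item.

\emph{Step 3: properties of the deleted candidate.}
Let $\{w\}$ be any such item. Since $w\notin Z$, every set $X$ containing $w$ satisfies $|W\cap X|\ge g_{d_k}(X)+1$. Thus $W\setminus\{w\}$ covers $d_k$.

The item $\{w\}$ is available to all voters throughout $[0,1)$. Each voter $i$ therefore eats a volume of $1$, all from items whose level is at least as good as that of $\{w\}$. All members $c$ of these items satisfy $c\succsim_i w$. A group $T$ hence eats only items contained in $\per_T(\{w\})$, and \eqref{eq:delete} follows from \eqref{eq:volume}.
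\end{proof}

As for strict preferences, a condition on each deletion yields Strong-PSC for all sizes.

\begin{lemma}\label{lem:strong}
Let $W_1\subseteq\dots\subseteq W_m=C$ with $|W_j|=j$ for all $j$. Suppose that, for each $j<m$, the candidate $w\in W_{j+1}\setminus W_j$ satisfies $|T|\le q_j|W_{j+1}\cap\per_T(\{w\})|$ for all groups $T$. Then every $W_k$ satisfies Strong-PSC.
\end{lemma}
\begin{proof}
Fix $k$, a group $T$, and a set $S\not\subseteq W_k$. Let $j\ge k$ be the smallest index such that the candidate $w\in W_{j+1}\setminus W_j$ lies in $S$. Then $|W_{j+1}\cap S|=|W_k\cap S|+1$ and $\per_T(\{w\})\subseteq\per_T(S)$. Since $q_j\le q_k$,
\[
|T|\le q_k\,|W_{j+1}\cap\per_T(S)|\le q_k\bigl(|W_k\cap S|+1+|\per_T(S)\setminus S|\bigr).
\]
This is \eqref{eq:strong}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For all weak preferences, the Antichain Elimination rule is well-defined and committee monotone, and it satisfies IPSC, Strong-PSC, and tolerant PJR+.
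\end{theorem}
\begin{proof}
The set $W_m=C$ covers $d_{m-1}$ by feasibility. If $W_{k+1}$ covers $d_k$, then Lemmas~\ref{lem:tight} and~\ref{lem:delete} show that the rule finds a set $W_k\subseteq W_{k+1}$ of size $k$ that covers $d_k$. For $k>1$, this set also covers $d_{k-1}\le d_k$. By downward induction, the rule is well-defined and its committees are nested.

For $k<m$, Lemma~\ref{lem:cover} shows that $W_k$ satisfies IPSC and tolerant PJR+. For $k=m$, both axioms are trivial. Finally, every deletion satisfies \eqref{eq:delete}, so Lemma~\ref{lem:strong} gives Strong-PSC.
\end{proof}

The proof of Lemma~\ref{lem:strong} counts only outsiders in $W_{j+1}$. Hence $W_k$ also satisfies Strong-PSC in the profile restricted to $W_h$, for every $h\ge k$. For strict preferences, this is the property that \citet{MK26} call robust Rank-PSC+.

\subsection{Running Time}

There are exponentially many requests, but it often suffices to inspect a few of them. Call a ballot \emph{simple} if all its indifference classes, except possibly the last, are singletons. These are the strict ballots and the truncated strict ballots, with unranked candidates tied last.

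\begin{proposition}\label{prop:time}
Suppose that a profile has $t$ distinct ballots, of which $s$ are not simple.
\begin{enumerate}
\item[(i)] Nested committees of all sizes that satisfy IPSC and Strong-PSC can be computed in time $2^{O(s)}\operatorname{poly}(n,m)$. If $s=0$, they also satisfy tolerant PJR+.
\item[(ii)] Nested committees of all sizes that satisfy all three axioms can be computed in time $2^{O(t)}\operatorname{poly}(n,m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Run the rule using only the requests in a list $L$. The proofs of Lemmas~\ref{lem:tight}, \ref{lem:delete}, and~\ref{lem:strong} are unaffected, and Lemma~\ref{lem:cover} gives \eqref{eq:request} for the requests in $L$.

This takes time polynomial in $n$, $m$, and $|L|$. There are at most $m|L|$ raises, and at most $|L|$ sets have positive demand. We use two standard facts \citep{Schrijver03}: a maximum-weight antichain in a finite poset can be found in polynomial time, and a submodular function can be minimized in polynomial time given a value oracle. The first fact lets us evaluate $g_d$. By the second fact and Lemma~\ref{lem:tight}, we can test feasibility by minimizing $|X|-g_d(X)$. Likewise, we can test whether $c\in Z$ by minimizing $|W\cap X|-g_{d_k}(X)$ over the sets $X$ that contain $c$. Each eating process has at most $m$ events. Computing an event time involves one division by an integer that is at most $n$, so all numbers have polynomial length. It remains to choose $L$.

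For (i), let $\mathcal S$ contain two kinds of sets. The first are the initial segments of simple ballots that avoid the last class. The second are, for each candidate $c$ and each nonempty collection of non-simple ballots, the smallest set that contains $c$ and is supported by all these ballots. This set is found by starting with $c$ and adding defects until none remain. We have $|\mathcal S|\le(n+2^s)m$. For each $S\in\mathcal S$, let $L$ contain every request $(T,S)$ in which $T$ consists of
\begin{itemize}
\item all voters $i$ with a simple ballot and $\per_{\{i\}}(S)=S$, and
\item all voters whose ballot lies in some chosen collection, possibly empty, of non-simple ballots that support $S$.
\end{itemize}
Then $|L|\le2^s|\mathcal S|$.

Suppose that $(T,S)$ witnesses a violation of IPSC by $W$, so that $\per_T(S)\ne C$. Every voter in $T$ with a simple ballot then has $S$ as an initial segment that avoids her last class. If there is such a voter, then $S\in\mathcal S$. If not, choose $c\in S\setminus W$ and replace $S$ by the smallest set that contains $c$ and is supported by $T$. This set lies in $\mathcal S$, and its periphery is no larger. Next, add to $T$ every supporter of $S$ whose own periphery is contained in $\per_T(S)$. The result is a request in $L$ that still violates \eqref{eq:request}. Hence the list suffices for IPSC.

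If $s=0$ and $\per_T(\{c\})\ne C$, then $\per_T(\{c\})\setminus\{c\}=\dfc_T(\{c\})$. In this case, tolerant PJR+ follows from Strong-PSC.

For (ii), add all requests $(T,\{c\})$ in which $T$ is a union of classes of voters with identical ballots. There are at most $2^tm$ of them. They suffice, because adding a voter whose ballot already occurs in $T$ changes neither the periphery nor the defects.
\end{proof}

\section{Committee Monotonicity and the Cost of a Defect}

\citet{MK26} show that the cost of one seat per outsider in Strong-PSC is optimal already for a fixed committee size. In their example, the outsider is elected but does not count as a representative. One might hope for a smaller cost when the whole periphery counts, as it does in tolerant PJR+. We show that committee monotonicity and PSC rule this out. The profile is the one that \citet{ALPPR25} use for their impossibility theorem on Rank-JR.

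\begin{theorem}\label{thm:tight}
For every $\lambda\in[0,1)$, there is a strict profile $R$ with the following property. If $f$ is committee monotone and satisfies PSC, then there are a size $k$, a group $T$, and a candidate $z$ such that
\[
|T|>\bigl(1+\lambda\,|\dfc_T(\{z\})|\bigr)\,q_k
\qquad\text{and}\qquad
f(R,k)\cap\per_T(\{z\})=\emptyset.
\]
\end{theorem}
\begin{proof}
Choose an integer $r\ge2/(1-\lambda)$. Let $n=r^2$ and $C=\{z,c_1,\dots,c_n\}$. Voter $i$ ranks $c_i$ first, $z$ second, and the other candidates in any strict order. For size $n$, every voter exceeds the quota on her own, so $f(R,n)=\{c_1,\dots,c_n\}$.

Let $k=n-r$. By committee monotonicity, $f(R,k)$ omits $z$ and exactly $r$ of the candidates $c_i$. Let $T$ consist of the $r$ voters whose first choices are omitted. Then $|\dfc_T(\{z\})|=r$, and no member of $\per_T(\{z\})$ is elected. Our choice of $r$ gives $1+\lambda r\le r-1$, and therefore
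\[
(1+\lambda r)\,q_k\le(r-1)\,\frac{r^2}{r^2-r+1}<r=|T|.\qedhere
\]
\end{proof}

\section{Conclusions}

We have shown that, for arbitrary weak preferences, committee monotonicity is compatible with IPSC, Strong-PSC, and tolerant PJR+ together. The Antichain Elimination rule achieves this by deciding how many seats each set of candidates needs before deciding who takes them. It thereby makes the deletion approach available for ballots with ties.

Two questions remain open. The first is whether these axioms can be satisfied in polynomial time for all weak profiles, as PACT does for IPSC. The second concerns a common strengthening of all three axioms, which would require
\[
|T|\le q_k\bigl(|W\cap\per_T(S)|+|\dfc_T(S)\setminus W|+1\bigr)
\]
for every group $T$ and every set $S\not\subseteq W$. We do not know whether this is compatible with committee monotonicity. Our proof does not extend to it directly, because Step~1 of Lemma~\ref{lem:delete} uses that a request with defects concerns only one candidate.

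\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2026)]{AGL26}
Haris Aziz, Yuhang Guo, and Patrick Lederer. 2026.
Veto Proportionality in Multiwinner Voting with Ranked Preferences. arXiv:2611.19353.

\bibitem[Aziz et~al.(2025)]{ALPPR25}
Haris Aziz, Patrick Lederer, Dominik Peters, Jannik Peters, and Angus Ritossa. 2025.
Committee Monotonicity and Proportional Representation for Ranked Preferences. arXiv:2406.19689.

\bibitem[Aziz and Lee(2020)]{AL20}
Haris Aziz and Barton~E. Lee. 2020.
The Expanding Approvals Rule: Improving Proportional Representation and Monotonicity.
\emph{Social Choice and Welfare} 54(1), 1--45.

\bibitem[Aziz and Lee(2021)]{AL21}
Haris Aziz and Barton~E. Lee. 2021.
Proportionally Representative Participatory Budgeting with Ordinal Preferences.
In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence}, 5110--5118.

\bibitem[Brill and Peters(2023)]{BP23}
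Markus Brill and Jannik Peters. 2023.
Robust and Verifiable Proportionality Axioms for Multiwinner Voting.
In \emph{Proceedings of the 24th ACM Conference on Economics and Computation}, 301. Full version: arXiv:2302.01989.

\bibitem[Dummett(1984)]{Dummett84}
Michael Dummett. 1984. \emph{Voting Procedures}. Oxford University Press.

\bibitem[Janson(2016)]{Janson16}
Svante Janson. 2016. Phragm\'en's and Thiele's Election Methods. arXiv:1611.08826.

\bibitem[Ka\'zmierowski et~al.(2026)]{KKPS26}
Stanis{\l}aw Ka\'zmierowski, Grzegorz Kwacz, Georgios Papasotiropoulos, and Piotr Skowron. 2026.
A Polynomial-Time Proportional and Committee-Monotone Rule for Ranked Ballots with Ties and General Constraints. arXiv:2612.41297.

\bibitem[Kwacz et~al.(2026)]{KPS26}
Grzegorz Kwacz, Georgios Papasotiropoulos, and Piotr Skowron. 2026.
Proportionality in Elections under Feasibility Constraints and Ranked Ballots: The Solid Coalition Refinement Rule. arXiv:2611.10229.

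\bibitem[Micha and Kizilkaya(2026)]{MK26}
Evi Micha and Fatih Erdem Kizilkaya. 2026.
Proportional Representation for Almost-Solid Coalitions and the Proportional Veto Core for Rankings. arXiv:2611.25677.

\bibitem[Moulin(1981)]{Moulin81}
Herv\'e Moulin. 1981. The Proportional Veto Principle.
\emph{The Review of Economic Studies} 48(3), 407--416.

\bibitem[Schrijver(2003)]{Schrijver03}
Alexander Schrijver. 2003. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\end{thebibliography}

\end{document}
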